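# Temporal Scale Estimation for Arbitrarily Oversampled Cascades: The Clock Is Recoverable up to One Step on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete-time cascade that is observed faster than it runs reveals the order of its infections, but hides the boundaries between its steps. Finding these boundaries is the *clock estimation* problem. The existing accuracy guarantee requires an Erdős–Rényi graph, known parameters, and snapshots of balanced sizes. We consider arbitrary undirected graphs, and we let an adversary who sees the whole cascade split each step into snapshots.

We show that the clock itself is then unrecoverable: a sparse cut can hide whether two large groups were infected in the same step or in consecutive steps. Our main theorem shows that the local ambiguity goes no further. We give a linear-time algorithm that, for the independent cascade model on every undirected graph, finds the duration of a step and recovers the clock up to one step, with normalized error $O(1/\log n)$. It needs no expansion, no degree bound, and no lower bound on transmission probabilities. On bounded-degree graphs it finds step durations at the optimal rate $n^{-1/2}$, and it extends to threshold models with slack. When the transmission probability is unknown, we determine the minimax error up to logarithmic factors and find a sharp threshold at logarithmic maximum degree.

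## 1 Introduction

Models of spreading processes on networks, such as the independent cascade (IC) and linear threshold (LT) models (Kempe et al., 2003), advance in discrete steps. Data about such processes are collected on a schedule that need not match these steps.

**Oversampling.** If several snapshots are taken during one step, the observer does not know which snapshots belong together. In particular, the observer does not know which vertices are currently infectious, and forecasts depend on this. Magner, Kaminski and Bogdanov (2021) formulated the task of regrouping the snapshots as a statistical estimation problem. The cascade model says nothing about the order of infections inside a step. This order may reflect time zones, reporting practices or community structure, so we treat it as arbitrary.

**What can be estimated.** The following example shows that some information is lost.

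**Example 1 (Two communities).** A seed $s$ forms a triangle with vertices $x$ and $y$, each of which is the only entrance to a large community. Let $A_0=\{x\},A_1,\dots$ and $B_0=\{y\},B_1,\dots$ be the successive waves of infection in the two communities. Suppose that the snapshots after $\{s\}$ are
$$A_0,\ B_0,\ A_1,\ B_1,\ A_2,\ B_2,\ \dots$$
If $s$ infected both $x$ and $y$, the true steps are $A_0\cup B_0,\ A_1\cup B_1,\dots$. If $s$ infected $x$ and $x$ infected $y$, they are $A_0,\ B_0\cup A_1,\ B_1\cup A_2,\dots$. Both explanations have constant probability, and no later observation separates them.

The two explanations disagree about where steps begin, but they agree that a step lasts two snapshots. We prove that this second kind of information, the temporal scale, survives on every undirected graph.

**Prior work.** DiTursi et al. (2017) introduced network clocks. They optimized a likelihood score by dynamic programming and by a greedy heuristic, without bounding the distance to a true clock. Magner et al. (2021; see also the journal version, 2022) gave such a bound for their linear-time algorithm FastClock. Their theorem concerns IC cascades with known parameters that infect a vanishing fraction of an Erdős–Rényi graph of at least logarithmic degree. It also requires each snapshot to hold a constant fraction of its step. They asked whether accurate and efficient estimation is possible in the presence of sparse cuts, and how far knowledge of the parameters can be relaxed. They also anticipated an extension to the LT model.

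Related work estimates the graph or its features from infection times, either exact (Netrapalli and Sanghavi, 2012; Mossel and Sridhar, 2024; Dreveton et al., 2026) or noisy (Hoffmann and Caramanis, 2019). Here the graph is known and the times are to be estimated.

One of our ingredients is classical. Weighting survivors by inverse escape probabilities, in the spirit of Horvitz and Thompson (1952), gives a martingale familiar from the Reed–Frost epidemic (Lefèvre and Picard, 1990). Martingale estimating equations for infection rates appear in Becker (1979); see also Andersson and Britton (2000). We use this martingale to locate step boundaries. Its variance can grow exponentially with the degree, and our main technical contribution is the analysis of a replacement for it at vertices of high degree.

**Our contributions.**

1. We give a linear-time algorithm, BalanceClock, that recovers step durations, and the clock up to one step, on every undirected graph under every oversampling (Theorems 1 and 4). The same statistic yields next-step infection probabilities close to those computed from the true clock (Corollary 2).
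2. We show that the tolerance of one step is necessary. On graphs with a sparse cut, no estimator has vanishing distortion in the sense of Magner et al., even with known parameters and balanced snapshots (Theorem 5).
3. We extend the guarantee to general threshold models whose escape probabilities are bounded below (Theorem 3).
4. We determine the cost of not knowing the transmission probability (Theorem 6). It is a constant factor at bounded degree. Beyond an explicit multiple of $\log n$ in maximum degree, consistent estimation becomes impossible.

**Organization of the paper.** Section 2 defines the problem. Section 3 states the algorithm and the results, and Section 4 sketches the main arguments. Section 5 concludes. The appendices contain a glossary and the full proofs.

## 2 Problem formulation and notation

### 2.1 Cascade models

Fix a graph $G=([n],E)$, a nonempty seed set $S_0$, and a horizon $T\ge1$. A cascade produces disjoint sets $S_0,\dots,S_T$, where $S_t$ is infected in step $t$. Write
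$$R_t=S_0\cup\dots\cup S_t,\qquad R_{-1}=\emptyset,\qquad \mu=\mathbb E|R_T|,$$
and let $\tau(v)=t$ for $v\in S_t$. Let $\mathcal F_t$ be the $\sigma$-field generated by $S_0,\dots,S_t$.

**The IC model.** The graph is undirected and has transmission probabilities $p_{uv}=p_{vu}\in[0,c_1]$, where $c_1\in(0,1)$ is fixed. We put $p_{uv}=0$ when $u=v$ or $uv\notin E$. The *escape function* of $v$ is
$$q_v(A)=\prod_{u\in A}(1-p_{uv}).$$
Given $\mathcal F_{t-1}$, each $v\notin R_{t-1}$ independently escapes infection in step $t$ with probability $(1-p_e)q_v(S_{t-1})$. Here $p_e<1$ is the probability of external infection. When $p_e=0$, we may equivalently open each arc $(u,v)$ independently with probability $p_{uv}$ and let $\tau$ be the open distance from $S_0$. We use the IC model unless we say otherwise.

**General threshold models** (Kempe et al., 2003). Each vertex has an arbitrary nonincreasing set function $q_v$ with values in $[0,1]$ and $q_v(\emptyset)=1$. It also has an independent uniform variable $\xi_v\in[0,1]$, and
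$$R_t=S_0\cup\{v:\xi_v>q_v(R_{t-1})\}.$$
This includes directed IC models with $p_e=0$. It also includes the LT model with random thresholds $\theta_v$, where $q_v(A)$ is the probability that $\theta_v$ is at least the fraction of neighbors of $v$ lying in $A$.

### 2.2 Observations and error measures

**Definition (Oversampling).** An *oversampling* of the cascade is a chain
$$S_0=O_0\subsetneq O_1\subsetneq\dots\subsetneq O_N=R_T$$
that includes every $R_t$. We call the $O_i$ *observed sets* and the differences $O_i\setminus O_{i-1}$ *snapshots*. The chain may be any randomized function of the entire cascade.

This is the oversampling model of Magner et al. (2021), with empty snapshots deleted and without their balance assumption. The estimator receives $G$, the chain and, except in Theorem 6, the model parameters.

An *estimated clock* is a subchain $S_0=\hat R_0\subsetneq\hat R_1\subsetneq\cdots$ ending at $R_T$. We continue it as a constant sequence afterwards. Its steps are $\hat S_j=\hat R_j\setminus\hat R_{j-1}$, with $\hat S_0=S_0$, and $\hat\tau(v)=j$ for $v\in\hat S_j$.

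**Definition (Distortion).** The distortion $d$ of Magner et al. is the number of pairs in $R_T$ that are simultaneous under exactly one of $\tau,\hat\tau$, divided by $\binom n2$. The *distortion up to one step*, $d_1$, counts only the pairs that are simultaneous under one and at least two steps apart under the other, with the same normalization.

**Definition (Successor error).** A *successor map* $\sigma$ sends observed sets to observed sets, and estimates the state one process step later. Its error is
$$\operatorname{err}(\sigma)=\max_{1\le t\le T}|\sigma(R_{t-1})\,\triangle\,R_t|.$$
The estimator must give the whole map without being told which observed sets are step boundaries.

## 3 Main results: Algorithm, guarantees and limits

### 3.1 The BalanceClock algorithm

FastClock predicts each step from its estimate of the previous step, so errors can propagate. We instead use an equation that relates $R_{t-1}$ to $R_t$ and involves no earlier boundary.

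Fix $D>0$. A vertex $v\notin S_0$ is *light* if $\sum_u p_{uv}<D$, and *heavy* otherwise. Let $\mathcal L$ and $\mathcal H$ be the two classes. The *balance* of two vertex sets is
$$Z(A,B)=\sum_{v\in\mathcal L}\left(\frac{\mathbf 1\{v\notin B\}}{q_v(A)}-1\right)+\sum_{v\in\mathcal H}\Big(\mathbf 1\{v\notin B\}-q_v(A)\Big).\tag{1}$$
Term by term, for $A\subseteq A'$ and $B\subseteq B'$,
$$Z(A,B)\le Z(A',B),\qquad Z(A,B)-Z(A,B')\ge|B'\setminus B|.\tag{2}$$

> **Algorithm 1: BalanceClock**
>
> **Data:** the graph, the functions $q_v$, the cutoff $D$, and the chain $O_0,\dots,O_N$.
>
> **Result:** a successor map $\sigma$ and an estimated clock.
>
> 1. For each observed $A\ne O_N$, let $\sigma(A)$ be an observed set $B\supsetneq A$ that minimizes $|Z(A,B)|$. Set $\sigma(O_N)=O_N$.
> 2. Set $\hat R_0=O_0$, and set $\hat R_{j+1}=\sigma(\hat R_j)$ until $O_N$ is reached.

The accuracy of the algorithm is governed by
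$$\delta=\max_{1\le t\le T}|Z(R_{t-1},R_t)|.$$
This random variable depends only on the true cascade, so the adversary cannot affect it.

### 3.2 Approximation guarantees

Let $\beta=c_1^{-1}\log\frac1{1-c_1}$, and let $\kappa\ge1$ be any number such that $q_v([n])\ge1/\kappa$ for all light $v$. By convexity, $-\log(1-p)\le\beta p$ on $[0,c_1]$, so $\kappa=e^{\beta D}$ is always allowed.

**Theorem 1 (Main approximation theorem).** *For the IC model on any undirected graph, and for every oversampling, BalanceClock satisfies the following.*

*(a) $\operatorname{err}(\sigma)\le2\delta$.*

*(b) All but $2\delta$ vertices of each true step lie in two consecutive estimated steps. All but $2\delta$ vertices of each estimated step lie in two consecutive true steps. Hence $d_1\le4\delta|R_T|/\binom n2$.*

*(c) If $p_eT\le1/2$, then*
$$\mathbb E\delta\le6\sqrt{\kappa\mu}+\frac{11\mu}{D}+np_eT.$$
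*The middle term can be omitted when there are no heavy vertices.*

*In particular, with $D=(\log n)/(2\beta)$,*
$$\frac{\mathbb E\operatorname{err}(\sigma)}{n}+\mathbb E\,d_1=O\!\left(\frac1{\log n}+p_eT\right),$$
*where the implied constant depends only on $c_1$.*

The theorem is also informative for cascades much smaller than the graph. Suppose that $p_e=0$ and $\mu\ge2$. The choice $D=(\log\mu)/(2\beta)$ gives $\mathbb E\delta=O(\mu/\log\mu)$. On bounded-degree graphs we can make every non-seed light, which gives $\mathbb E\delta=O(\sqrt\mu)$.

Solving the balance equation for its first argument gives a forecast. Let $\hat A$ be an observed set minimizing $|Z(\hat A,R_T)|$. For $v\notin R_T$, put
$$\hat\pi_v=1-(1-p_e)q_v(R_T\setminus\hat A),\qquad \pi_v=1-(1-p_e)q_v(S_T).$$
Thus $\pi_v$ is the probability of infection in step $T+1$ given the undistorted history.

**Corollary 2 (Forecasting).** *For every $\rho\in(0,1/2]$,*
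$$\mathbb E\sum_{v\notin R_T}|\hat\pi_v-\pi_v|\le\frac{2\,\mathbb E\delta}{\rho}+2\rho\mu.$$
*If there are no heavy vertices, the left side is at most $2\,\mathbb E\delta$.*

When $p_eT=o(1)$, the total forecast error is therefore $o(n)$, uniformly over graphs and oversamplings.

**Theorem 3 (Threshold models).** *Consider a general threshold model with $q_v([n])\ge1/\kappa$ for all $v$, and treat every non-seed as light. Then Theorem 1(a) and (b) hold, and $\mathbb E\delta\le2\sqrt{\kappa\mu}$.*

*Suppose also that each vertex affects at most $\Delta\ge1$ of the functions $q_v$. Then for all $t,\ell\ge0$ with $t+\ell\le T$, there is an integer $k$ such that*
$$\hat\tau(v)-\tau(v)\in\{k,k+1\}$$
*for all but $8\delta(2\kappa\Delta)^\ell$ vertices of $R_{t+\ell}\setminus R_t$.*

For the LT model, the hypothesis says that each vertex resists even a fully infected neighborhood with probability at least $1/\kappa$. When $\kappa$ and $\Delta$ are bounded, the second part recovers infection times up to a shift and one step, with $o(n)$ expected exceptions, across windows of $c\log n$ steps.

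### 3.3 Running time

**Theorem 4.** *For the IC model, BalanceClock can be implemented with $O(n+|E|)$ arithmetic operations.*

### 3.4 The tolerance of one step is necessary

For a rooted graph $H$, let $G_H$ consist of two copies of $H$ and a single seed that forms a triangle with the two roots. Let every edge have the same known probability $p\in(0,1)$, and take $p_e=0$ and $T=n$. Let $A_t$ denote step $t$ of a cascade on $H$ started at its root.

**Theorem 5 (Sparse cuts).** *On $G_H$ there is an oversampling with at most two snapshots per step under which every estimator has*
$$\binom n2\,\mathbb E\,d\ge p^2(1-p)\sum_t(\mathbb E|A_t|)^2.$$
*Moreover, for infinitely many $n$, one can choose $H$ and the oversampling so that each snapshot holds at least a third of its step and every estimator has $\mathbb E\,d\ge c(p)>0$.*

The cascades in the second statement infect the whole graph with constant probability. A cascade of linear size is unavoidable in such a lower bound, because $d$ is normalized by $\binom n2$.

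### 3.5 Unknown transmission probability

Fix $0<c_0<c_1<1$. Suppose that all edges have the same unknown probability $p\in[c_0,c_1]$, that $p_e=0$, and that the cascade runs to completion ($T=n$). Let $\mathcal M(n,\Delta)$ be the minimax expected successor error. The worst case is taken over $p$, graphs of maximum degree at most $\Delta$, seed sets, and oversamplings.

**Theorem 6 (Minimax error with unknown $p$).** *Let $2\le\Delta\le n/2$ and $\kappa=(1-c_1)^{-\Delta}$. There are $c,C>0$, depending only on $c_0$ and $c_1$, such that the following hold.*

*(a) $c\,\Delta^{-3}\min\{n,\sqrt{\kappa n}\}\le\mathcal M(n,\Delta)\le C\Delta\sqrt{\kappa n}$.*

*(b) If $\kappa\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, then $\mathcal M(n,\Delta)=\Omega(n)$.*

*(c) Even when $p$ is known, the minimax error is at least $c\sqrt{n/\Delta}$.*

The upper bound is attained by BalanceClock with an estimate of $p$ computed from $R_T$ alone. For bounded $\Delta$, the minimax error is $\Theta(\sqrt n)$ whether or not $p$ is known. If $\Delta\sim\alpha\log n/\log\frac1{1-c_1}$, then
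$$\mathcal M(n,\Delta)=\begin{cases}n^{(1+\alpha)/2+o(1)},&0<\alpha<1,\\ \Theta(n),&\alpha>1.\end{cases}$$
With known $p$, Theorem 1 gives error $o(n)$ on both sides of this threshold.

## 4 Proof sketches

### 4.1 Sketch of proof of Theorem 1

Parts (a) and (b) follow from (2). If one step is nested inside another and both are nearly balanced, then they end at nearly the same place.

For part (c), take $p_e=0$ for simplicity. The light terms of $Z(R_{t-1},R_t)$ are orthogonal martingales, and Doob's inequality controls their sum.

The heavy terms are biased by feedback. An infected vertex infects its neighbors, and they lower its value of $q_v$. This takes two steps, so we expand each heavy term into its last two innovations and a remainder. The innovations have total variance $O(\mu)$.

The remainder at $v$ is exponentially damped once half of its edge weight leads to infected vertices. Until then, $v$ has weight at least $D/2$ toward uninfected vertices, by symmetry of the $p_{uv}$. But the expected total weight of transmission attempts that vertices survive is at most $\mu$. The remainders therefore sum to $O(\mu/D)$ in expectation, on any graph.

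### 4.2 Sketch of proof of Theorem 6

A completed cascade supplies one known pair of consecutive states, namely $R_{T-1}=R_T$. We choose $\hat p$ to balance this pair. A submartingale argument shows that the plug-in error at earlier pairs is controlled by the error at the last pair.

For the lower bound, many vertices receive one transmission attempt in step 1 and $\Delta-1$ attempts in step 2. The adversary hides the boundary between these steps. Information about $p$ then comes only from the rare vertices that escape almost $\Delta$ attempts.

### 4.3 Full proof of Theorem 4

For $i<N$, let $j(i)$ be the least $j>i$ with $Z(O_i,O_j)\le0$, or $N$ if there is none. By (2), $j(i)$ is nondecreasing in $i$. Also by (2), the minimizer $\sigma(O_i)$ is $O_{j(i)}$ or $O_{j(i)-1}$, where the latter is eligible only if $j(i)-1>i$.

Move the two indices $i$ and $j$ forward while maintaining all $q_v(O_i)$ and the two numbers $Z(O_i,O_{j-1})$ and $Z(O_i,O_j)$. Adding a vertex $u$ to the first argument changes at most $\deg(u)$ terms of (1). Adding a vertex to the second argument changes one term. Each vertex is added once to each argument, and $N\le n$. Computing $\sigma$ and following its orbit therefore take $O(n+|E|)$ operations. ∎

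## 5 Conclusions and future work

Under arbitrary oversampling, the boundaries between steps can be unidentifiable. Step durations and next-step forecasts can nevertheless be estimated on every undirected graph. Knowledge of a common transmission probability is unnecessary below a sharp logarithmic degree threshold, and necessary in the worst case above it.

Several questions remain. We do not know whether the rate $1/\log n$ in Theorem 1 is optimal; our lower bound for known parameters is $n^{-1/2}$. The analysis of heavy vertices uses symmetry and the product form of $q_v$. It does not cover general directed graphs or LT models without slack. The lower bounds of Theorem 6 use linearly many seeds, and the threshold for a single seed may differ. Undersampled cascades are not treated here.

## Appendix A. Glossary of notation

The proofs use the following quantities, defined for $1\le t\le T$.

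1. $a_v(t)$ is the one-step escape probability. It equals $(1-p_e)q_v(S_{t-1})$ in the IC model and $q_v(R_{t-1})/q_v(R_{t-2})$ in a threshold model. These formulas apply even after $v$ is infected.
2. $Q_v(t)=\prod_{s=1}^ta_v(s)=(1-p_e)^tq_v(R_{t-1})$, with $Q_v(0)=1$. In threshold models we set $p_e=0$.
3. $x_v(t)=\mathbf 1\{v\in S_t\}$, and $\pi_v(t)=\mathbf 1\{v\notin R_{t-1}\}(1-a_v(t))$.
4. $\varepsilon_v(t)=\pi_v(t)-x_v(t)=\mathbf 1\{v\notin R_t\}-a_v(t)\mathbf 1\{v\notin R_{t-1}\}$ is the *innovation*.
5. $h_v(t)=x_v(t)+\pi_v(t)$, and $\bar h_v=\sum_{t=1}^Th_v(t)$.
6. $M_v(t)=\mathbf 1\{v\notin R_t\}/Q_v(t)$ for $v\notin S_0$, with $M_v(0)=1$.
7. $o_v(t)=\sum_{w\notin R_t}p_{vw}$ is the weight from $v$ toward uninfected vertices.

In both models, given $\mathcal F_{t-1}$, the $x_v(t)$ are independent Bernoulli variables with means $\pi_v(t)$. For threshold models, this holds because the $\xi_v$ with $v\notin R_{t-1}$ are conditionally independent and uniform on $[0,q_v(R_{t-2})]$. In particular,
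$$\sum_{t,v}\mathbb E\pi_v(t)\le\mu,\qquad\sum_v\mathbb E\bar h_v\le2\mu.\tag{3}$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

We first bound the light and heavy parts of the balance. These bounds concern only the cascade. We then turn to the algorithm.

**Lemma 7 (Survival martingales).** *In either model, the following hold.*

*(i) For $v\notin S_0$ and $b>1$,*
$$\Pr\Big[\max_{t\le T}M_v(t)>b\Big]\le\frac{\Pr[v\in R_T]}{b-1}.$$

*(ii) Suppose that $Q_v(T)\ge1/K$ surely for all $v\in\mathcal L$. Then $X_t=\sum_{v\in\mathcal L}(M_v(t)-1)$ satisfies*
$$\mathbb EX_T^2\le K\mu,\qquad\mathbb E\max_t|X_t|\le2\sqrt{K\mu}.$$

*Proof.* We have $M_v(t)-M_v(t-1)=\varepsilon_v(t)/Q_v(t)$, and $Q_v(t)$ is $\mathcal F_{t-1}$-measurable. The $M_v$ are therefore martingales of mean one. Their increments are conditionally independent across $v$, so they are orthogonal. Moreover, $M_v(t)=0$ if $v\in R_t$, and $M_v(t)\ge1$ otherwise.

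For (i), stop $M_v$ when it first exceeds $b$, or at time $T$. Optional stopping gives
$$0\ge(b-1)\Pr\Big[\max_tM_v(t)>b\Big]-\Pr[v\in R_T].$$

For (ii), every $M\in\{0\}\cup[1,K]$ satisfies
$$M^2-1\le(K+1)(M-1)+K\mathbf 1\{M=0\}.$$
Hence $\operatorname{Var}M_v(T)\le K\Pr[v\in R_T]$. Sum over $v$ using orthogonality, and apply Doob's $L^2$ inequality. ∎

We will use the following inequality for numbers $z_i\in[0,1]$:
$$\Big(\sum_iz_i\Big)\prod_i(1-z_i)\le\sum_iz_i\prod_{j\ne i}(1-z_j)\le1-\prod_i(1-z_i).\tag{4}$$
The middle expression is the probability of exactly one success in independent trials, and the last is the probability of at least one.

**Lemma 8 (Survived attempts).** *In the IC model,*
$$\mathbb E\sum_v\sum_{s=1}^{T-1}h_v(s)\,o_v(s+1)\le2\mu.$$

*Proof.* Fix $w$ and $s$. Given $\mathcal F_s$, on the event $w\notin R_s$, the vertex $w$ escapes step $s+1$ with probability at most $\prod_v(1-p_{vw}x_v(s))$. By (4),
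$$\mathbb E\Big[\mathbf 1\{w\notin R_{s+1}\}\sum_vp_{vw}x_v(s)\Big]\le\Pr[w\in S_{s+1}].$$

Next condition only on $\mathcal F_{s-1}$ and the event $w\notin R_s$. The $x_v(s)$ with $v\ne w$ remain independent with means $\pi_v(s)$. Since $p_{ww}=0$, the conditional probability that $w$ escapes step $s+1$ is at most $\prod_v(1-p_{vw}\pi_v(s))$. By (4) again,
$$\mathbb E\Big[\mathbf 1\{w\notin R_{s+1}\}\sum_vp_{vw}\pi_v(s)\Big]\le\Pr[w\in S_{s+1}].$$
Add the two bounds and sum over $w$ and $s$. ∎

**Lemma 9 (Heavy vertices).** *In the IC model, let $y_v(t)=\mathbf 1\{v\notin R_t\}-Q_v(t)$ and $Y_t=\sum_{v\in\mathcal H}y_v(t)$. Then*
$$\mathbb E\max_{t\le T}|Y_t|\le(1+\sqrt2)\sqrt\mu+\frac{11\mu}{D}.$$

*Proof.* For $v\in\mathcal H$ we have $y_v(0)=0$ and
$$y_v(t)=\varepsilon_v(t)+a_v(t)y_v(t-1).$$
Consequently,
$$|y_v(t)|\le\min\Big\{1,\ \sum_{s=1}^th_v(s)\Big\}.\tag{5}$$
Applying the recursion twice gives $Y_t=U_t+W_t+\sum_{v\in\mathcal H}r_v(t)$, where
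$$U_t=\sum_{v\in\mathcal H}\varepsilon_v(t),\qquad W_t=\sum_{v\in\mathcal H}a_v(t)\varepsilon_v(t-1),\qquad r_v(t)=\frac{Q_v(t)}{Q_v(t-2)}\,y_v(t-2).$$
Here $W_1=0$, and $r_v(t)=0$ for $t\le2$. We bound the three terms in turn.

**The latest innovation.** Conditional independence gives $\mathbb EU_t^2\le\sum_v\mathbb E\pi_v(t)$. By (3),
$$\mathbb E\max_t|U_t|\le\Big(\sum_t\mathbb EU_t^2\Big)^{1/2}\le\sqrt\mu.$$

**The preceding innovation.** Fix $t\ge2$ and condition on $\mathcal F_{t-2}$. Abbreviate $x_v=x_v(t-1)$ and $\pi_v=\pi_v(t-1)$. Then $W_t=(1-p_e)\sum_{v\in\mathcal H}\zeta_v$, where
$$\zeta_v=(\pi_v-x_v)\prod_w(1-p_{wv}x_w).$$
The diagonal terms satisfy $\mathbb E\zeta_v^2\le\pi_v$. For $u\ne v$, we have
$$\mathbb E\big[(\pi_u-x_u)(1-p_{uv}x_u)\big]=p_{uv}\pi_u(1-\pi_u).$$
By independence,
$$\begin{aligned}\mathbb E\zeta_u\zeta_v&=p_{uv}\pi_u(1-\pi_u)\cdot p_{vu}\pi_v(1-\pi_v)\prod_{w\ne u,v}\mathbb E\big[(1-p_{wu}x_w)(1-p_{wv}x_w)\big]\\&\le\pi_v\cdot p_{uv}\pi_u\prod_{w\ne u}(1-p_{wv}\pi_w).\end{aligned}$$
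By (4), the sum of the last expression over $u$ is at most $\pi_v$. Hence
$$\mathbb E[W_t^2\mid\mathcal F_{t-2}]\le2\sum_v\pi_v(t-1).$$
Summing over $t$ as before gives $\mathbb E\max_t|W_t|\le\sqrt{2\mu}$.

**The remainder.** We claim that, for every heavy $v$ and every $3\le t\le T$,
$$|r_v(t)|\le\frac2D\sum_{s=1}^{T-1}h_v(s)o_v(s+1)+e^{-D/4}\,\bar h_v+\mathbf 1\Big\{\max_{s\le T}M_v(s)>e^{D/4}\Big\}.\tag{6}$$

Suppose first that $o_v(t-1)\ge D/2$. Then $o_v(s+1)\ge D/2$ for all $s\le t-2$. Since $|r_v(t)|\le|y_v(t-2)|$, inequality (5) bounds $|r_v(t)|$ by the first term of (6).

Suppose instead that $o_v(t-1)<D/2$. Since $v$ is heavy and $p_{uv}=p_{vu}$, we have $\sum_{u\in R_{t-1}}p_{uv}>D/2$. Therefore $Q_v(t)\le e^{-D/2}$. There are three cases.

- If $v\in R_{t-2}$, then $|r_v(t)|=Q_v(t)\le e^{-D/2}$ and $\bar h_v\ge1$. The second term suffices.
- If $v\notin R_{t-2}$ and $M_v(t-2)\le e^{D/4}$, then $|r_v(t)|=Q_v(t)M_v(t-2)|y_v(t-2)|\le e^{-D/4}\bar h_v$ by (5).
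- If $M_v(t-2)>e^{D/4}$, the third term suffices, because $|r_v(t)|\le1$.

This proves (6), whose right side does not depend on $t$. Lemma 8, inequality (3) and Lemma 7(i) now give
$$\mathbb E\sum_{v\in\mathcal H}\max_t|r_v(t)|\le\frac{4\mu}D+2\mu e^{-D/4}+\frac{\mu}{e^{D/4}-1}\le\frac{11\mu}D.$$
The last step uses $e^{-x}\le1/(ex)$ and $e^x-1\ge x$. ∎

The next lemma is deterministic. It uses only (2) and the definition of $\delta$.

**Lemma 10 (Comparison).** *Let $A$ be an observed set, $B=\sigma(A)$, $1\le t\le T$, and $z\ge\delta$.*

*(i) If $Z(A,R_t)\ge-z$, then $|R_t\setminus B|\le2z$.*

*(ii) If $Z(A,R_t)\le z$, then $|B\setminus R_t|\le2z$.*

*Proof.* All the sets involved belong to one chain.

For (i), we may assume that $B\subsetneq R_t$. Then $R_t$ was a candidate for $\sigma(A)$, so $|Z(A,B)|\le|Z(A,R_t)|$. Also $Z(A,B)>Z(A,R_t)$ by (2). These two facts force $Z(A,R_t)<0$. Both values therefore lie in $[-z,z]$, and (2) gives the claim.

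For (ii), we may assume that $B\supsetneq R_t$. By (2), it suffices to show that $Z(A,B)\ge-z$.

- If $A\subsetneq R_t$, then $R_t$ was a candidate. Since $Z(A,B)<Z(A,R_t)$, minimality forces $Z(A,R_t)>0$. Hence $|Z(A,B)|\le z$.
- If $R_t\subseteq A\ne O_N$, choose $r>t$ with $R_{r-1}\subseteq A\subsetneq R_r$. Then $R_r$ was a candidate, and
$$-\delta\le Z(R_{r-1},R_r)\le Z(A,R_r)\le Z(A,R_t)\le z.$$
Again $|Z(A,B)|\le z$.
- If $A=O_N$, then $Z(A,B)=Z(R_T,R_T)\ge Z(R_{T-1},R_T)\ge-\delta$. ∎

*Proof of Theorem 1.* Part (a) is Lemma 10 with $A=R_{t-1}$ and $z=\delta$.

For (b), consider a nonempty true step $S_t$ with $t\ge1$, and let $j$ be the least value of $\hat\tau$ on it. The set $\hat R_j$ meets $S_t$, so it contains $R_{t-1}$. Thus $Z(\hat R_j,R_t)\ge-\delta$, and Lemma 10(i) gives $|R_t\setminus\hat R_{j+1}|\le2\delta$. All other vertices of $S_t$ have estimated time $j$ or $j+1$.

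Conversely, consider a nonempty estimated step $\hat S_j$ with $j\ge1$, and let $t$ be the least value of $\tau$ on it. There is nothing to prove if $t=T$. Otherwise, $\hat R_{j-1}\subseteq R_t$ gives $Z(\hat R_{j-1},R_{t+1})\le\delta$. Lemma 10(ii) then gives $|\hat R_j\setminus R_{t+1}|\le2\delta$.

Each pair counted by $d_1$ lies in one true or estimated step and includes an exceptional vertex of that step. There are at most $2\delta|R_T|$ pairs of each kind.

For (c), the definitions give
$$Z(R_{t-1},R_t)=(1-p_e)^tX_t+Y_t-\big(1-(1-p_e)^t\big)\Big(|\mathcal L|+\sum_{v\in\mathcal H}q_v(R_{t-1})\Big).$$
Hence $\delta\le\max_t|X_t|+\max_t|Y_t|+np_eT$. Since $(1-p_e)^T\ge1/2$, Lemma 7(ii) applies with $K=2\kappa$. Combine it with Lemma 9 and use $2\sqrt2+1+\sqrt2<6$. If $\mathcal H$ is empty, then $Y_t=0$.

Finally, $D=(\log n)/(2\beta)$ allows $\kappa=\sqrt n$, so
$$\mathbb E\delta\le6n^{3/4}+\frac{22\beta n}{\log n}+np_eT.$$
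This gives the last assertion when $p_eT\le1/2$, and that assertion is trivial otherwise. ∎

### B.2 Proof of Corollary 2

Write $q_v=q_v(R_{T-1})$ and $\hat q_v=q_v(\hat A)$. By minimality,
$$|Z(\hat A,R_T)-Z(R_{T-1},R_T)|\le2\delta.$$
The sets $\hat A$ and $R_{T-1}$ are nested, so all terms in this difference have the same sign. Thus
$$\sum_{v\in\mathcal L\setminus R_T}\left|\frac1{\hat q_v}-\frac1{q_v}\right|+\sum_{v\in\mathcal H}|\hat q_v-q_v|\le2\delta.$$

For $v\notin R_T$ we have $|\hat\pi_v-\pi_v|\le q_v(R_T)\,|1/\hat q_v-1/q_v|$. This proves the claim when $\mathcal H$ is empty.

Since $q_v(R_T)\le\hat q_v$, we also have $|\hat\pi_v-\pi_v|\le|\hat q_v-q_v|/q_v$. The light vertices and the heavy vertices with $q_v\ge\rho$ therefore contribute at most $2\delta/\rho$ in total. Each remaining uninfected vertex contributes at most one and has $M_v(T)>1/\rho$. By Lemma 7(i), the expected number of these vertices is at most $\mu\rho/(1-\rho)\le2\rho\mu$. ∎

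### B.3 Proof of Theorem 3

Property (2) still holds, and hence so do Lemma 10 and Theorem 1(a) and (b). Now $Z(R_{t-1},R_t)=X_t$, so Lemma 7(ii) gives the bound on $\mathbb E\delta$.

For the second part, put $K=\kappa\Delta$. Adding one vertex to $A$ raises $Z(A,B)$ by at most $K$. Choose $j$ with $\hat R_j\subseteq R_t\subseteq\hat R_{j+1}$, and define
$$e_i=\max\big\{|\hat R_{j+i}\setminus R_{t+i}|,\ |R_{t+i}\setminus\hat R_{j+i+1}|\big\}.$$
Then $e_0=0$. For $i<\ell$,
$$Z(\hat R_{j+i},R_{t+i+1})\le\delta+Ke_i,\qquad Z(\hat R_{j+i+1},R_{t+i+1})\ge-\delta-Ke_i.$$
Lemma 10 gives $e_{i+1}\le2\delta+2Ke_i$. Since $K\ge1$, it follows that $e_i\le2\delta(2K)^i$.

All but $e_{i-1}+e_i$ vertices of $S_{t+i}$ lie in $\hat R_{j+i+1}\setminus\hat R_{j+i-1}$. These vertices satisfy the claim with $k=j-t$. The total number of exceptions is at most $2\sum_{i=1}^\ell e_i\le8\delta(2K)^\ell$. ∎

### B.4 Proof of Theorem 5

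Use the representation by open arcs. Let $s$ be the seed and $x,y$ the roots. Let $A_t$ and $B_t$ be the vertices at open distance $t$ from $x$ and $y$ within their respective copies. Define
$$\mathcal E_1=\{(s,x),(s,y)\text{ open}\},\qquad\mathcal E_2=\{(s,x),(x,y)\text{ open},\ (s,y)\text{ closed}\}.$$
These disjoint events are independent of the two copies, and each has probability at least $p^2(1-p)$.

On $\mathcal E_1$ we have $S_{t+1}=A_t\cup B_t$. On $\mathcal E_2$ we have $S_{t+1}=B_{t-1}\cup A_t$, where $B_{-1}=\emptyset$. On both events, report the snapshots $A_0,B_0,A_1,B_1,\dots$, omitting empty sets. Otherwise, report the true steps.

Condition on both copies and on any randomness used by the estimator. Its output is the same on $\mathcal E_1$ and $\mathcal E_2$. Each pair in $A_t\times B_t$ is simultaneous on the first event and not on the second, so the estimator misclassifies it on one of them. Thus
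$$\binom n2\mathbb E\,d\ge p^2(1-p)\sum_t\mathbb E\big[|A_t||B_t|\big].$$
Independence of the copies proves the first claim.

For the second claim, let $H$ have layers of sizes $1,2,4,\dots,2^r$, with the root as its first layer and all edges between consecutive layers. Then $n=2^{r+2}-1$. Call a copy *perfect* if its waves are exactly its layers. This has probability at least
$$\gamma=\prod_{i\ge0}\big(1-(1-p)^{2^i}\big)^{2^{i+1}}>0.$$
Use the snapshots above only when $\mathcal E_1\cup\mathcal E_2$ occurs and both copies are perfect. Otherwise, report the true steps. Every step is then unsplit, or split in the ratio $1:1$ or $1:2$. The same argument, applied to $A_r\times B_r$, gives
$$\mathbb E\,d\ge p^2(1-p)\gamma^2\,4^r\Big/\binom n2\ge\frac{p^2(1-p)\gamma^2}8.\qquad∎$$

### B.5 Proof of Theorem 6

**The estimator.** Treat every non-seed as light. Let $m=|R_T\setminus S_0|$, and let $k_v$ be the number of neighbors of $v$ in $R_T$. Define $\hat p\in[0,1)$ by
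$$\sum_{v\notin R_T}\big((1-\hat p)^{-k_v}-1\big)=m.\tag{7}$$
There is a unique solution if $k_v>0$ for some $v\notin R_T$. Otherwise, set $\hat p=0$. Run BalanceClock with $\hat p$, and let $\hat Z$ and $\hat\delta$ be the corresponding versions of $Z$ and $\delta$. Lemma 10 applies to them, so
$$\operatorname{err}(\sigma)\le\min\{2\hat\delta,m\}.$$

**The upper bound in (a).** Put $\Lambda=\log\kappa$ and $\lambda_v(t)=-\log Q_v(t)\in[0,\Lambda]$. With sums over non-seeds, define
$$J_t=\sum_v\lambda_v(t)M_v(t),\qquad I_t=\sum_{s=1}^t\sum_v\lambda_v(s)\big(M_v(s)-M_v(s-1)\big).$$
Since $\lambda_v$ is predictable, $I$ is a martingale. Orthogonality gives $\mathbb EI_T^2\le\Lambda^2\mathbb EX_T^2$. The increments of $J-I$ are
$$\sum_vM_v(t-1)\big(\lambda_v(t)-\lambda_v(t-1)\big)\ge0.$$
Writing $I^*=\max_t|I_t|$, we obtain from these facts, Doob's inequality and Lemma 7 that
$$J_t\le J_T+2I^*,\qquad\mathbb EI^*\le2\Lambda\sqrt{\kappa\mu},\qquad\mathbb E\delta\le2\sqrt{\kappa\mu}.\tag{8}$$
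Since $xe^x\ge e^x-1$, we also have
$$J_T\ge\sum_{v\notin R_T}\big(e^{\lambda_v(T)}-1\big)=X_T+m\ge m-\delta.\tag{9}$$

Because $T=n$, we have $R_{T-1}=R_T$. If $k_v=0$ for all $v\notin R_T$, then $J_T=0$, and (9) gives $\operatorname{err}(\sigma)\le\delta$. Otherwise, write $1-\hat p=(1-p)^{1+\gamma}$ and set
$$F_t(\gamma)=\sum_vM_v(t)\big(e^{\gamma\lambda_v(t)}-1\big).$$
Then $\hat Z(R_{t-1},R_t)=X_t+F_t(\gamma)$. Equation (7) makes this zero at $t=T$, so $|F_T(\gamma)|\le\delta$. All summands of $F_t(\gamma)$ have the same sign, and $|x|/2\le|e^x-1|\le2|x|$ for $|x|\le1$. There are two cases.

- If $|\gamma|\le1/\Lambda$, then $|\gamma|J_T\le2\delta$. By (8), $|F_t(\gamma)|\le2|\gamma|J_t\le4\delta+4I^*/\Lambda$. Hence $\operatorname{err}(\sigma)\le10\delta+8I^*/\Lambda$.
- If $|\gamma|>1/\Lambda$, monotonicity of $F_T$ gives $\delta\ge|F_T(\operatorname{sign}(\gamma)/\Lambda)|\ge J_T/(2\Lambda)$. By (9), $\operatorname{err}(\sigma)\le m\le(2\Lambda+1)\delta$.

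Taking expectations and using (8),
$$\mathbb E\operatorname{err}(\sigma)\le(36+4\Lambda)\sqrt{\kappa\mu}\le C\Delta\sqrt{\kappa n}.$$

**The lower bound construction.** We use Le Cam's two-point method. Fix an integer $1\le a\le\Delta/2$. A *block* has $\Delta-a$ seeds, $\Delta-1$ relays and $a$ targets. Join every relay to every seed and every target, and match the targets to distinct seeds. All degrees are at most $\Delta$. Take
$$g=\Big\lfloor\frac n{2\Delta-1}\Big\rfloor\in\Big[\frac n{4\Delta},\frac n\Delta\Big]$$
disjoint blocks, and leave the remaining vertices isolated.

Call a block *normal* if all its relays are infected in step 1 and all its targets by step 2. With $q=1-p$, this has probability
$$\nu_p=(1-q^{\Delta-a})^{\Delta-1}(1-q^\Delta)^a.$$
Let the *record* $\Xi$ list the abnormal blocks together with the states of all their arcs. Let $g'$ be the number of normal blocks. Given $\Xi$, each target in a normal block is independently infected in step 1 with probability
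$$\phi(p)=\frac p{1-q^\Delta}=\frac1{1+q+\dots+q^{\Delta-1}},$$
and otherwise in step 2. On $[c_0,c_1]$ we have $c_0\le\phi\le1/(2-c_1)$ and $\phi'\ge c_0^2$. Let $X$ be the number of these targets infected in step 1.

The adversary reports one vertex per snapshot. Targets of normal blocks come last within step 1 and first within step 2, in uniformly random order in each case. All other vertices of a step are ordered by label.

The targets of normal blocks thus form one consecutive list $\Pi$. Given $\Xi$, exchangeability shows that $\Pi$ is uniform and independent of $X$, for every $p$. The observation is a function of $(\Xi,\Pi)$, and $|R_1|-X$ is a function of $\Xi$. Any successor map therefore gives an estimate
$$\hat X=|\sigma(S_0)|-(|R_1|-X)$$
that depends only on $(\Xi,\Pi)$ and the estimator's randomness. It satisfies
$$\operatorname{err}(\sigma)\ge|\hat X-X|,\qquad X\mid(\Xi,\Pi)\sim\operatorname{Binomial}(ag',\phi(p)).\tag{10}$$

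Take $p=c_1$ and $p'=c_1-\eta\ge c_0$, with $\eta>0$. Let $P,P'$ be the corresponding laws of $\Xi$. By (10), Jensen's inequality and the triangle inequality, the two conditional risks given $\Xi$ sum to at least $ag'c_0^2\eta$. Integrating against $\min\{P,P'\}$ gives
$$\mathbb E_p\operatorname{err}(\sigma)+\mathbb E_{p'}\operatorname{err}(\sigma)\ge c_0^2\,\eta\,ag\,\big(\nu_p-\operatorname{TV}(P,P')\big).\tag{11}$$

**The lower bound in (a).** Take $a=1$. Then $\nu_p\ge\nu$ for all $\Delta\ge2$ and $p\ge c_0$, where $\nu>0$ depends only on $c_0$. Set
$$\eta=c_2\Delta^{-2}\min\{1,\sqrt{\kappa/n}\}$$
for a small constant $c_2>0$.

A block has at most $2\Delta^2$ arcs. The probabilities of any configuration of these arcs under $p'$ and $p$ therefore have ratio $1+O(\eta\Delta^2)$. Also $1-\nu_p\le\Delta(1-c_1)^{\Delta-1}=O(\Delta/\kappa)$.

The record of a block merges all normal configurations into one outcome. Its $\chi^2$-divergence is thus at most
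$$O(\eta^2\Delta^4)\left((1-\nu_p)+\frac{(1-\nu_p)^2}{\nu_p}\right)=O(\eta^2\Delta^5/\kappa).$$
Relative entropy is bounded by $\chi^2$-divergence and adds over blocks. Hence
$$\operatorname{KL}(P'\|P)=O(\eta^2\Delta^4n/\kappa)=O(c_2^2).$$
For small $c_2$, Pinsker's inequality gives $\operatorname{TV}(P,P')\le\nu/2$. Now (11) gives a risk of order at least $\eta n/\Delta$, which is the claimed bound.

**Part (b).** Choose a constant $0<\eta<\min\{1/4,c_1-c_0\}$ so small that
$$(1-c_1+\eta)^{1-2\eta}\le(1-c_1)^{(1+\epsilon/2)/(1+\epsilon)},$$
and take $a=\lceil\eta\Delta\rceil$. The hypothesis forces $\Delta\to\infty$, so $a\le2\eta\Delta\le\Delta/2$ for large $n$.

Under either parameter, $q^{\Delta-a}\le n^{-1-\epsilon/2}$. All blocks are therefore normal with probability at least $1-n^{-\epsilon/2}$. Hence $\nu_p\to1$ and $\operatorname{TV}(P,P')\to0$. Since $ag\ge\eta n/4$, inequality (11) gives risk $\Omega(n)$.

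**Part (c).** Take $a=1$ and any fixed $p\in[c_0,c_1]$. Since $\phi(p)$ is bounded away from $0$ and $1$, the binomial variable in (10) has mean absolute deviation $\Omega(\sqrt{g'})$ from every constant. Finally,
$$\mathbb E\sqrt{g'}\ge\frac{\mathbb Eg'}{\sqrt g}\ge\nu\sqrt g\ge\frac\nu2\sqrt{\frac n\Delta}.\qquad∎$$
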